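# Separating DeepWalk from Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

DeepWalk [1] learns node vectors by training Skip-Gram with Hierarchical Softmax [2, 3] on random walks. Following Levy and Goldberg [4], Yang and Liu [5] studied it through two substitutes, softmax and Negative Sampling. They found that in unlimited dimension it factorizes a node-context matrix of logarithmic walk probabilities. We prove that this description fails in limited dimension, even approximately and even if the factorization may have polynomial rank. For every window size and every $\varepsilon>0$, we construct undirected graphs on $n$ nodes where DeepWalk's own model has perplexity at most $n^{\varepsilon}$ in constant dimension, while every node-context factorization of rank up to some power of $n$ has perplexity at least $n^{1/2-\varepsilon}$. For window size one, constant dimension can bring DeepWalk within $o(1)$ of the optimal loss while rank $n^{1/2-\varepsilon}$ still loses $\Omega(\log n)$. Section 3 explains the cause and shows that the perplexity exponent $1/2$ is sharp for our graphs.

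## 1 Notation

All graphs $G=(V,E)$ are simple, undirected, connected and regular, and $n=|V|$ is a power of two. Let $A$ be the transition matrix and $t$ the window size. Under the ideal sampling of [5], a node $x$ is uniform and its context $y$ has probability $P_{xy}$, where
$$P=\frac{A+A^2+\dots+A^t}{t}.$$
The matrix found in [5] for softmax is $M_{xy}=\log P_{xy}+b_x$, with arbitrary constants $b_x$.

A model is a stochastic matrix $Q$. Its *loss* is the negated Skip-Gram objective per pair,
$$L(Q)=-\frac1n\sum_{x,y}P_{xy}\log Q_{xy},$$
and its *perplexity* is $e^{L(Q)}$. The least possible loss is $L_*=L(P)$.

**Softmax.** For $n\times d$ matrices $W$ and $H$, let $Q_{xy}$ be proportional to $\exp((WH^T)_{xy})$ in each row. We write $L_{\rm sm}(d)$ for the infimum of the loss in dimension at most $d$. The entries of $W$ and $H$ are unrestricted.

**Hierarchical Softmax.** Name the nodes by strings of $\log_2 n$ bits, so that they are the leaves of a complete binary tree. DeepWalk uses a Huffman tree, and this is one because all nodes have equal frequency. Each node $x$ has a vector $\vec x\in\mathbb R^d$, and each proper prefix $u$ has a vector $\vec u\in\mathbb R^d$. The context is generated bit by bit. After prefix $u$, the next bit is 1 with probability $\sigma(\vec x\cdot\vec u)$, where $\sigma(z)=1/(1+e^{-z})$. We call $\vec x\cdot\vec u$ the *logit*, and write $L_{\rm hs}(d)$ for the infimum of the loss in dimension at most $d$. The naming is part of our constructions.

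Logarithms are natural, and $\mathrm e(s)=e^{2\pi i s}$. We use $\|\cdot\|$ for the operator norm, $|\cdot|$ for the Euclidean or Frobenius norm, and $\langle\cdot,\cdot\rangle$ for the entrywise inner product. The square stochastic matrix with all entries equal is $\Pi$.

With $d=n$, both infima equal $L_*$. Our goal is to show how far apart they can be in smaller dimension.

**Theorem 1.** Let $t\ge1$ and $0<\varepsilon<1/2$. Put $m=\lceil 8t/\varepsilon\rceil$, $d=3m^3$ and $c=\varepsilon/(12m^3)$. There are arbitrarily large graphs with
$$L_{\rm hs}(d)\le\varepsilon\log n\qquad\text{and}\qquad L_{\rm sm}(n^c)\ge\Big(\frac12-\varepsilon\Big)\log n .$$

**Theorem 2.** Let $t=1$ and $0<\varepsilon<1/2$. There is a sequence of graphs with $n\to\infty$ and
$$L_{\rm hs}(20/\varepsilon)\le L_*+o(1)\qquad\text{and}\qquad L_{\rm sm}(n^{1/2-\varepsilon})\ge L_*+\frac{\varepsilon}{25}\log n .$$

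## 2 Proof

Hierarchical Softmax is usually treated as a faster approximation to softmax [3, 5, 6], and the later factorization of Qiu et al. [7] concerns Negative Sampling. The closest comparison points in the opposite direction from ours. Daniely, Sabato and Shalev-Shwartz [8] proved that, in classification error, flat linear classifiers do at least as well as trees of linear classifiers on the same features.

Dimension lower bounds for softmax are known for exact representation [9, 10] and for squared error in the log-probabilities [11]. They do not compare it with a tree. We know of no earlier likelihood gap in favor of Hierarchical Softmax that persists when softmax chooses its own features in polynomial dimension.

We use three published results.

* **Matrix Hoeffding** [12, Theorem 1.3]. Let $Y_i$ be independent, centered, Hermitian $n\times n$ matrices with $Y_i^2\preceq C_i$, where the $C_i$ are fixed and $v=\|\sum C_i\|$. Then $\Pr(\|\sum Y_i\|\ge s)\le 2ne^{-s^2/(8v)}$.
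* **Matrix Chernoff** [12, Theorem 1.1]. Let $Y_i$ be independent positive semidefinite $n\times n$ matrices with $\|Y_i\|\le R$ and $\|\sum\mathbb EY_i\|\le\mu$. Then $\Pr(\|\sum Y_i\|\ge s)\le n(e\mu/s)^{s/R}$ for $s\ge\mu$.
* **Equal partitions** [13, Theorem 2]. For every large $N$, a fixed compact connected Riemannian manifold of dimension $s$ has a partition into $N$ regions of equal volume and diameter $O(N^{-1/s})$.

Constants $C$, and those hidden in $O(\cdot)$, depend only on $t$ and $\varepsilon$.

### 2.1 Softmax and Negative Sampling

On a regular graph, the context distribution estimated by Negative Sampling is also the softmax of $WH^T$. A lower bound on $L_{\rm sm}$ therefore applies to its output, as well as to any low-rank approximation of $M$.

For a softmax model of dimension $d$, the matrix $g_{xy}=-\log Q_{xy}$ is nonnegative and has rank at most $d+1$. Its entries may be arbitrarily large, so we rescale it before using a spectral bound. That strategy is due to Forster [14], and a uniform component plays a similar role in Razborov and Sherstov [15]. Our rescaling is a capped form of Sinkhorn's [16].

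**Lemma 1.** Let $P$ and $P'$ be doubly stochastic $n\times n$ matrices, and let $0<\eta<1<K$. Suppose that all entries of $P'$ are at most $1/K$, and that
$$P\ge(1-\eta)P'+\frac\eta2\Pi+\Delta$$
entrywise for a real matrix $\Delta$. If $g$ has rank at most $R$ and $\sum_y e^{-g_{xy}}\le1$ for every $x$, then
$$\frac1n\langle P,g\rangle\ge\Big(1-\eta-\frac{4R\|\Delta\|}{\eta}\Big)\log K-1 .$$

*Proof.* The hypothesis implies $g\ge0$. Put $T=4\eta^{-1}\log K$ and minimize
$$\frac1n\sum_{x,y}a_xg_{xy}b_y-T\sum_x\log a_x-T\sum_y\log b_y$$
over $a,b\in(0,1]^n$. A minimum exists because the expression tends to infinity when any coordinate tends to zero. At a minimum, set $\tilde g_{xy}=a_xg_{xy}b_y$. Then $0\le\tilde g\le g$, and $\tilde g$ has rank at most $R$.

Differentiating in $a_x$ shows that row $x$ of $\tilde g$ has mean at most $T$, with equality if $a_x<1$. The same holds for columns. Hence $\|\tilde g\|\le nT$. The singular values of $\tilde g$ thus sum to at most $RnT$, and
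$$\frac1n|\langle\Delta,\tilde g\rangle|\le RT\|\Delta\| .$$

Let $\alpha$ be the larger of the fraction of rows with $a_x<1$ and the fraction of columns with $b_y<1$. Then
$$\frac1n\langle\Pi,\tilde g\rangle\ge\alpha T .$$

Every entry satisfies
$$\tilde g_{xy}\ge\log K-Ke^{-g_{xy}}-\big(\mathbf 1[a_x<1]+\mathbf 1[b_y<1]\big)\log K .$$
Indeed, if $a_x=b_y=1$, this is $\log z\le z$ for $z=Ke^{-g_{xy}}$. Otherwise the right side is negative. Averaging against $P'$ gives
$$\frac1n\langle P',\tilde g\rangle\ge\log K-1-2\alpha\log K .$$

Since $g\ge\tilde g\ge0$, the three estimates yield
$$\frac1n\langle P,g\rangle\ge(1-\eta)\log K-1-2\alpha\log K+\frac\eta2\alpha T-RT\|\Delta\| .$$
The terms containing $\alpha$ cancel. ∎

### 2.2 Random Walk

Theorem 1 needs a reversible walk with two properties. Its displacement over $t$ steps must lie in a small subspace determined by the starting state. Yet adding noise to the displacement must barely change its transition operator. We first build such a walk on a continuous space.

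A state is a pair $(U,X)$, consisting of a *frame* $U\in SO(2m)$ and a *position* $X\in(\mathbb R/\mathbb Z)^{2m\times m^2}$. Both spaces carry their Haar probability measures. Split $U=(U_1,\dots,U_m)$ into blocks of two columns.

An *odd shuffle* multiplies $(U_i,U_{i+1})$ on the right by an independent uniform element of $SO(4)$, for every odd $i<m$. An *even shuffle* does the same for every even $i$ with $2\le i<m$. This is the brickwork pattern familiar from random circuits. Put $\delta=\varepsilon/(100tm^3)$.

> **Algorithm 1. One step of the continuous walk**
>
> 1. Apply an odd shuffle.
> 2. Draw $Z\in\mathbb R^{2\times m^2}$ with independent entries, each the sum of two independent uniform variables on $[-\delta/2,\delta/2]$. Replace $X$ by $X+U_1Z$.
> 3. Apply an even shuffle.
> 4. Apply an odd shuffle.

Let $\mathcal O$ and $\mathcal E$ be the Markov operators of the two shuffles on $L^2$. They average over compact groups, so they are orthogonal projections. The operator $\mathcal T$ of step 2 is self-adjoint because $Z$ and $-Z$ have the same law. It commutes with $\mathcal E$ because even shuffles fix $U_1$. Thus the walk has the self-adjoint operator
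$$\mathcal K=\mathcal{OTEO}=\mathcal{OETEO}.$$
Let $\mathcal S_w$ be the operator that adds independent uniform noise on $[-w/2,w/2]$ to each entry of $X$.

**Lemma 2.** For each fixed $0<\theta<1$, we have $\|\mathcal K-\mathcal K\mathcal S_w\|\le Cw^{2\theta}$, where $C$ may also depend on $\theta$.

*Proof.* Expand in Fourier series in $X$, with frequencies $\xi\in\mathbb Z^{2m\times m^2}$. At frequency $\xi$, the operator $\mathcal S_w$ is multiplication by a real number $s_\xi$. The inequality $1-\cos z\le z^2/2$ gives
$$0\le1-s_\xi\le2\min(1,w^2|\xi|^2)\le2(w|\xi|)^{2\theta}.$$
It therefore suffices to show that the restriction $\mathcal K_\xi$ of $\mathcal K$ to a frequency $\xi\ne0$ has norm at most $C|\xi|^{-2\theta}$.

At this frequency, $\mathcal T$ is multiplication by
$$\phi(U)=\prod_{a,j}\operatorname{sinc}^2\big(\pi\delta(U_1^T\xi)_{aj}\big),\qquad \operatorname{sinc}z=\frac{\sin z}{z}.$$
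Since $\phi\ge0$, the norm of $\mathcal K_\xi$ is the supremum of $\mathbb E[\phi\,|\mathcal Ef|^2]$ over functions $f(U)$ with $f=\mathcal Of$ and $\mathbb E|f|^2=1$.

Let $\zeta$ be a longest column of $\xi$, normalized to unit length. Define
$$\rho_i=\sum_{l\le i}|U_l^T\zeta|^2,\qquad\text{so that}\qquad 0=\rho_0\le\rho_1\le\dots\le\rho_m=1 .$$
Some entry of $U_1^T\xi$ has square at least $|\xi|^2\rho_1/(2m^2)$. As $\operatorname{sinc}^2z\le\min(1,|z|^{-2\theta})$, we get
$$\phi\le C|\xi|^{-2\theta}\rho_1^{-\theta}. \tag{1}$$

For a uniform unit vector in $\mathbb R^4$, the squared length of the first two coordinates is uniform on $[0,1]$. Rotating $(U_i,U_{i+1})$ therefore makes $\rho_i$ uniform on $[\rho_{i-1},\rho_{i+1}]$ and fixes every other $\rho_l$. (This is the update studied by Randall and Winkler [17].) The mean of $z^{-\theta}$ on that interval is at most its mean on $[0,\rho_{i+1}]$, which is $\rho_{i+1}^{-\theta}/(1-\theta)$.

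Let $\chi_o$ and $\chi_e$ be the products of $\rho_i^{-\theta}$ over the odd and the even $i\in\{1,\dots,m\}$, respectively. The rotations in a shuffle are independent and $\rho_m=1$, so
$$\mathcal E\chi_e\le C\rho_1^{\theta}\chi_o,\qquad \mathcal O\chi_o\le C\chi_e .$$

We finish with a Schur test. By Cauchy–Schwarz, $|\mathcal Ef|^2\le(\mathcal E\chi_e)\,\mathcal E(|f|^2/\chi_e)$. Even shuffles fix $\chi_o$, and odd shuffles fix $|f|^2/\chi_e$. Hence
$$\mathbb E\big[\rho_1^{-\theta}|\mathcal Ef|^2\big]\le C\,\mathbb E\Big[\chi_o\,\mathcal E\Big(\frac{|f|^2}{\chi_e}\Big)\Big]=C\,\mathbb E\Big[\chi_o\frac{|f|^2}{\chi_e}\Big]=C\,\mathbb E\Big[(\mathcal O\chi_o)\frac{|f|^2}{\chi_e}\Big]\le C^2 .$$
Together with (1), this gives the required bound on $\mathcal K_\xi$. ∎

**The nodes.** Let $q$ be a large power of two, and set
$$\eta=\frac1{q\log_2q},\qquad k=q^5\log_2q,\qquad w=q^{-(1+\varepsilon)/2},\qquad\theta=\frac{1+\varepsilon/2}{1+\varepsilon}.$$
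Partition $SO(2m)$ into $q^{m(2m-1)}$ regions of equal measure and diameter $O(1/q)$. Partition the positions into cubes of side $1/q$. A *cell* is a region times a cube. A node is a cell together with a *tag* in $\mathbb Z_{q^{11}}$; the tags serve to make the graph simple. Since $m\ge16$,
$$q^{2m^3}\le n\le q^{2m^3+2m^2}. \tag{2}$$

Define a transition matrix $A_0$ on nodes as follows. Start at a uniform point of the current cell, run Algorithm 1, record the new cell, and choose a fresh uniform tag. Define $A_1$ in the same way, but apply the noise $\mathcal S_w$ before recording the cell.

Both matrices are doubly stochastic, and $A_0$ is symmetric. They are the compressions of $\mathcal K$ and $\mathcal{KS}_w$ to functions constant on cells, tensored with the uniform matrix on tags. So Lemma 2 gives
$$\|A_0-A_1\|=O(q^{-1-\varepsilon/2}).$$
The noise puts each coordinate in a given interval of length $1/q$ with probability at most $1/(qw)$. Thus all entries of $A_1$ are at most $1/K$, where
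$$K=(qw)^{2m^3}=q^{(1-\varepsilon)m^3}.$$

**The edges.** We sample permutations, in the manner of Alon and Roichman [18]. By Birkhoff's theorem, the cell transition matrix underlying $A_0$ is the mean of a random permutation matrix. Choose independent permutations $\pi_1,\dots,\pi_k$ of the cells. The first $\eta k=q^4$ are uniform, and the others have this Birkhoff distribution. Also choose independent uniform tags $z_1,\dots,z_k$.

For each $i$, join the node with cell $\omega$ and tag $z$ to the node with cell $\pi_i(\omega)$ and tag $z+z_i$. Call the edge a *shortcut* if $i\le\eta k$, and *ordinary* otherwise.

The $2k$ tags $\pm z_i$ are distinct with probability $1-O(k^2/q^{11})=1-o(1)$. In that case the graph is simple and $2k$-regular, and shortcuts form exactly an $\eta$ fraction of the edges at each node.

The matrix $A$ is an average of $k$ independent symmetric matrices of norm at most 1, and its mean is $(1-\eta)A_0+\eta\Pi$. Matrix Hoeffding with $v=4/k$ puts it within $q^{-2}$ of its mean with probability $1-o(1)$. Fix an outcome with both properties. Then
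$$A=(1-\eta)A_1+\eta\Pi+\Delta_0,\qquad\|\Delta_0\|=O(q^{-1-\varepsilon/2})=o(\eta). \tag{3}$$
In particular $A$ has norm less than 1 on vectors of sum zero, so the graph is connected.

**The softmax loss.** Write $P=A\bar P$, where $\bar P=(I+A+\dots+A^{t-1})/t$ is doubly stochastic. By (3),
$$P=(1-\eta)A_1\bar P+\eta\Pi+\Delta_0\bar P .$$
The matrix $A_1\bar P$ is doubly stochastic with entries at most $1/K$, and $\|\Delta_0\bar P\|\le\|\Delta_0\|$.

By (2), $n^c\le q^{\varepsilon/4}$. Apply Lemma 1 with $R=q^{\varepsilon/4}+1$, for which $R\|\Delta_0\|/\eta=O(q^{-\varepsilon/4}\log q)$. For large $q$ we obtain
$$L_{\rm sm}(n^c)\ge\log K-1-o(1)\ge\frac{1-\varepsilon}{2(1+1/m)}\log n-2\ge\Big(\frac12-\varepsilon\Big)\log n .$$
This is the second inequality of Theorem 1.

### 2.3 Hierarchical Softmax

We now fit the same graph in constant dimension. Put $p=6t$, and write $Y^{\rm top}$ for the first $p$ rows of a matrix $Y$. For a node $x$, let $X(x)\in[0,1)^{2m\times m^2}$ be the lower corner of its cube. Let $U(x)$ be a representative frame of its region, and let $F(x)$ consist of the first $p$ columns of $U(x)$.

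**Lemma 3.** If a walk of at most $t$ ordinary edges leads from $x$ to $y$, then
$$X(y)\equiv X(x)+F(x)Y+O(1/q)\pmod 1$$
for some $p\times m^2$ matrix $Y$ whose columns have length at most $2t\delta$.

*Proof.* Algorithm 1 maps $(U,X)$ to a state of the form $(U\Theta,\,X+UY')$. The matrix $\Theta$ is a product of three shuffles. It is therefore orthogonal, and its $(i,j)$ block vanishes for $|i-j|>3$. The matrix $Y'$ is supported on its first two row blocks, and its columns have length at most $\sqrt2\,\delta$.

Let $x=x_0,\dots,x_s=y$ be the walk. An ordinary edge has positive probability under $A_0$, in both directions by symmetry. So some run of Algorithm 1 leads from the cell of $x_{i-1}$ to the cell of $x_i$. With $\Theta_i$ and $Y_i'$ taken from that run,
$$U(x_i)=U(x_{i-1})\Theta_i+O(1/q),\qquad X(x_i)\equiv X(x_{i-1})+U(x_{i-1})Y_i'+O(1/q).$$
It follows that
$$X(y)\equiv X(x)+U(x)\sum_{i=1}^s\Theta_1\cdots\Theta_{i-1}Y_i'+O(1/q).$$
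The sum is supported on its first $2+3(t-1)$ row blocks, hence on its first $p$ rows. Its columns have length at most $2t\delta$. ∎

**Good nodes.** The upper left $p\times p$ minor is a nonzero analytic function on the connected manifold $SO(2m)$, so it vanishes only on a null set. Choose a constant $\kappa$ such that this submatrix has an inverse of norm at most $\kappa$ outside a set of measure $\varepsilon/8$. Choose each representative frame to have this property whenever its region allows.

Call $x$ *good* if $U(x)$ has this property and all entries of $X(x)$ lie in $[3t\delta,1-3t\delta]$. For large $q$, the fraction of other nodes is at most
$$\varepsilon/8+2m^3(6t\delta+2/q)\le\varepsilon/4 .$$

For good $x$ and large $q$, the right side in Lemma 3 has entries in $[0,1)$, so the congruence is an equality. Solving for $Y$ in its first $p$ rows gives
$$X(y)=\Gamma(x)+\Lambda(x)X(y)^{\rm top}+O(1/q), \tag{4}$$
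where
$$\Lambda(x)=F(x)\big(F(x)^{\rm top}\big)^{-1},\qquad\Gamma(x)=X(x)-\Lambda(x)X(x)^{\rm top}.$$
Both matrices have entries of size $O(1)$.

**The vectors.** A good node gets $\vec x=(\Gamma(x),\Lambda(x),1)$, which has $2m^3+2mp+1\le d$ coordinates. Every other node gets the zero vector, and so has loss $\log n$.

The name of $y$ begins with a *header* that lists its tag, its region and $X(y)^{\rm top}$. The remaining entries of $X(y)$ follow one at a time, most significant bit first. We use logit zero for all header bits. By (2), they cost
$$\big(11+m(2m-1)+pm^2\big)\log q\le(2+6t)m^2\log q\le\frac{4t}{m}\log n\le\frac\varepsilon2\log n. \tag{5}$$

Each later bit says whether $X_{ij}(y)\ge\tau$, for some $i>p$, some $j$ and some multiple $\tau$ of $1/q$. The preceding prefix $u$ determines $i$, $j$, $\tau$ and $X(y)^{\rm top}$. We can therefore choose $\vec u$ so that, for all good $x$,
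$$\vec x\cdot\vec u=q\Big(\Gamma_{ij}(x)+\sum_{l\le p}\Lambda_{il}(x)X_{lj}(y)-\tau\Big).$$

**The loss.** Let $x$ be good, and suppose first that the walk to $y$ uses no shortcut. By (4), the logit is $q(X_{ij}(y)-\tau)+O(1)$. Since $-\log\sigma(z)\le e^{-z}$, the correct bit costs at most $Ce^{-q|X_{ij}(y)-\tau|}$. The thresholds used for one entry are distinct multiples of $1/q$, so these costs sum to $O(1)$. There are $O(1)$ entries.

The walk uses a shortcut with probability at most $t\eta$. Every logit is $O(q)$, so such a pair costs $O(q\log q)$. These pairs contribute $O(\eta q\log q)=O(1)$ on average.

Thus, for large $q$,
$$L_{\rm hs}(d)\le\frac\varepsilon2\log n+\frac\varepsilon4\log n+O(1)\le\varepsilon\log n .$$
This completes the proof of Theorem 1. ∎

### 2.4 Window Size One

For Theorem 2, a rounded inner product replaces the frames. Hatami, Hosseini and Lovett [19] used low-dimensional inner products in a related way, to combine constant sign-rank with small discrepancy.

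**The graph.** Put $r=\lceil18/\varepsilon\rceil$, let $h$ be a large power of two, and now set
$$N=h^r,\qquad q=h^{10},\qquad\eta=h^{-11}.$$
Let $u_1,\dots,u_N$ list the grid $\{0,1/h,\dots,1-1/h\}^r$. For $j\le N$, independently draw a centered Gaussian $v_j\in\mathbb R^r$ with covariance $I/h$ and a uniform $\beta_j\in[0,1)$. Define
$$\psi_{ij}=q\,u_i\cdot v_j+\beta_j .$$
Start with $s_{ij}=\lfloor\psi_{ij}\rfloor$. Independently for each pair $(i,j)$, with probability $\eta$, replace $s_{ij}$ by a uniform element of $\mathbb Z_q$.

The graph is bipartite, and each side is $\{1,\dots,N\}\times\mathbb Z_q$. The left node $(i,a)$ is joined to the right node $(j,a+s_{ij})$ for every $j$. So the graph is simple and $N$-regular, with $n=2Nq$ and $L_*=\log N$. Each random property used below holds with probability $1-o(1)$, and we fix an outcome that has all of them.

**The softmax loss.** Let $B$ be the transition matrix from left to right, and let $B_0$ be that matrix before the replacements. Condition on all $v_j$ and $\beta_j$. The centered contribution of the pair $(i,j)$ to $A$ has square at most $4/N^2$ times the projection onto the $2q$ nodes involved. Matrix Hoeffding with $v=4/N$ gives
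$$\|B-(1-\eta)B_0-\eta\Pi\|\le\frac{\log N}{\sqrt N}. \tag{6}$$

The Fourier transform on $\mathbb Z_q$ splits $B_0$ into blocks $Z_\xi/N$ for $-q/2<\xi\le q/2$. Here
$$(Z_\xi)_{ij}=f(u_i\cdot v_j+\beta_j/q),\qquad f(s)=\mathrm e(\xi\lfloor qs\rfloor/q).$$
We have $f(s+1/q)=\mathrm e(\xi/q)f(s)$. Hence the Fourier series of $f$ is supported on the integers $\nu\equiv\xi\pmod q$, and $f(s+b)\overline{f(s'+b)}$ has period $1/q$ in $b$. Averaging over $\beta_j$ by Parseval's identity, and then over $v_j$, gives
$$\mathbb E\,(Z_\xi)_{ij}\overline{(Z_\xi)_{i'j}}=\sum_{\nu\equiv\xi}|\hat f(\nu)|^2\exp\big(-2\pi^2\nu^2|u_i-u_{i'}|^2/h\big).$$

Suppose $|\xi|>h^2$. For $i\ne i'$ this sum is at most $e^{-h}$, because $|\nu|\ge|\xi|$, $|u_i-u_{i'}|\ge1/h$ and $\sum|\hat f(\nu)|^2=1$. The columns $z_j$ of $Z_\xi$ are thus independent, with $|z_j|^2=N$ and $\|\mathbb Ez_jz_j^*\|\le2$. Matrix Chernoff with $s=N\log^2N$ and a union bound give
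$$\|Z_\xi/N\|\le\frac{\log N}{\sqrt N}\qquad\text{for all }|\xi|>h^2. \tag{7}$$

Let $S$ average over the shifts $-h,\dots,h$ of the second coordinate. Write $I-S=S_{\rm lo}+S_{\rm hi}$, where $S_{\rm lo}$ keeps the frequencies $|\xi|\le h^2$. Both parts are real. By (7), $\|B_0S_{\rm hi}\|\le2\log N/\sqrt N$.

The Fourier multiplier of $I-S$ is $O(\xi^2h^2/q^2)$. By Fourier inversion, each entry of $B_0S_{\rm lo}$ has absolute value
$$\frac1{Nq}\,O(h^8/q^2)=\frac{o(\eta)}{Nq}.$$
Combining this with (6), we obtain
$$B=(1-\eta)B_0S+\big[\eta\Pi+(1-\eta)B_0S_{\rm lo}\big]+\Delta,\qquad\|\Delta\|\le\frac{3\log N}{\sqrt N},$$
where the bracket is entrywise at least $\frac\eta2\Pi$. The matrix $B-\Delta$ is doubly stochastic. So $B$ has norm at most $1-\eta/2+\|\Delta\|<1$ on vectors of sum zero, and the graph is connected.

The entries of $B_0S$ are at most $1/K$, with $K=N(2h+1)$. Also $n^{1/2-\varepsilon}\le h^{r/2-12}$. Apply Lemma 1 to $B$ and to $B^T$, using the corresponding blocks of $-\log Q$ and $R=h^{r/2-12}+1$. Here $R\|\Delta\|/\eta=O(h^{-1}\log h)$, so
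$$L_{\rm sm}(n^{1/2-\varepsilon})\ge\log N+\log(2h+1)-1-o(1)\ge L_*+\frac\varepsilon{25}\log n .$$
The last step uses $n=2h^{r+10}$ and $r+10\le24/\varepsilon$.

**The Hierarchical Softmax loss.** We need three further properties.

1. Every pair satisfies $|\psi_{ij}|+1\le qh^{-1/3}$. This follows from the Gaussian tail bound.
2. At most a $2\eta$ fraction of the pairs are replaced. This follows from Chebyshev's inequality.
3. The average of $\exp(-\sqrt h\operatorname{dist}(\psi_{ij},\mathbb Z))$ over all pairs is at most $h^{-1/3}$. Each $\psi_{ij}$ is uniform modulo 1, so the expectation is at most $2/\sqrt h$, and Markov's inequality applies.

Identify $\mathbb Z_q$ with $\{0,\dots,q-1\}$. Name a node by its side (1 for right), then its index, then its second coordinate with the most significant bit first.

Nodes whose second coordinate lies outside $[qh^{-1/3},q-qh^{-1/3}]$ get the zero vector. They contribute $O(h^{-1/3}\log n)=o(1)$ to the loss. From any other node, no unreplaced edge wraps around modulo $q$. We assign the following vectors, of dimension $r+3\le20/\varepsilon$.

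| Object | Vector |
|---|---|
| left node $(i,a)$ | $(u_i,\ a,\ 1,\ 1)$ |
| right node $(j,a')$ | $(-v_j,\ a'+1-\beta_j,\ 1,\ -1)$ |
| empty prefix | $\sqrt h\,(0,\ 0,\ 0,\ 1)$ |
| prefix before an index bit | $0$ |
| prefix testing $a'\ge\tau$ under right index $j$ | $\sqrt h\,(qv_j,\ 1,\ \beta_j-\tau,\ 0)$ |
| prefix testing $a\ge\tau$ under left index $i$ | $\sqrt h\,(qu_i,\ 1,\ -\tau,\ 0)$ |

The side bit costs at most $e^{-\sqrt h}$, and the index costs $\log N$. The remaining logits are $\sqrt h(a+\psi_{ij}-\tau)$ from left to right and $\sqrt h(a'+1-\psi_{ij}-\tau)$ from right to left.

On an unreplaced edge, $a'=a+\lfloor\psi_{ij}\rfloor$. Each of these logits then has the correct sign, and its size is at least $\sqrt h\operatorname{dist}(\psi_{ij},\mathbb Z)$. By property 3, they contribute $O(h^{-1/3}\log q)$.

All logits are $O(q\sqrt h)$, so replaced edges contribute $O(\eta q\sqrt h\log q)=o(1)$. The total loss is $\log N+o(1)$, which proves Theorem 2. ∎

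## 3 Discussion

**The cause of the gap.** In Section 2.3, the tree charges a context in proportion to its distance from the prediction. Resolution $1/q$ then costs about $q$ on a shortcut, and a shortcut rate near $1/q$ is affordable. A low-rank softmax can charge the squared distance. The same resolution then costs about $q^2$ on a shortcut, so it can afford only resolution $q^{-1/2}$. Lemmas 1 and 2 show that no other low-rank choice does substantially better.

**The exponent $1/2$ is sharp for these graphs.** On the graphs of Theorem 1, give a good node the softmax scores
$$-q\,\big|X(y)-\Gamma(x)-\Lambda(x)X(y)^{\rm top}\big|^2,$$
and give the other nodes zero scores. These are quadratic forms in $\vec x$, so the score matrix has rank at most $d^2$.

By (4), the mean absolute score of a sampled pair is $O(1/q+\eta q)=o(1)$. For a fixed header, each remaining entry of $X(y)$ contributes a factor $O(\sqrt q)$ to the normalizing sum. With (5), the loss is at most $m^3\log q+\frac34\varepsilon\log n+O(1)$. Hence
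$$\Big|L_{\rm sm}(d')-\tfrac12\log n\Big|\le\varepsilon\log n\qquad\text{for all }d^2\le d'\le n^c .$$

If we delete the shortcuts and replace the factor $q$ in the scores by $q^2$, the same calculation gives softmax loss at most $\varepsilon\log n$. The separation is therefore caused by a vanishing fraction of the edges.

**The rank exponent must shrink with $\varepsilon$.** Take any graph with $L_*\le\varepsilon\log n$, and put $K=n^{4\varepsilon}$. By Markov's inequality, pairs with $P_{xy}<1/K$ have total probability at most $1/4$. The scores $(\log n)\mathbf 1[P_{xy}\ge1/K]$ have normalizing sums at most $n(K+1)$, so their loss is at most $\log(K+1)+\frac14\log n$.

These scores are inner products of vectors of lengths at most $\sqrt K\log n$ and 1. The Johnson–Lindenstrauss lemma [20] approximates them within 1 in dimension $O(K\log^3n)$, which changes the loss by at most 2. So for $\varepsilon<1/20$, no construction can satisfy Theorem 1 with $c>4\varepsilon$.

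**What the tree factorizes.** In unlimited dimension, the chain rule shows that the optimal logit at prefix $u$ is
$$\log\frac{\sum_{y\text{ extends }u1}P_{xy}}{\sum_{y\text{ extends }u0}P_{xy}},$$
whenever both sums are positive. This node-prefix matrix describes the same distribution as $M$. Theorem 2 shows that, as measured by likelihood, it can have an approximation of constant rank while $M$ has none of rank $n^{1/2-\varepsilon}$, for any choice of the constants $b_x$.

**Scope.** Like [5], our results concern optimal values of the objective and not the course of training. They also use a particular tie-breaking in the Huffman tree. We have not determined whether other graphs allow a perplexity exponent above $1/2$ in Theorem 1, or whether Theorem 2 extends to larger windows.
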